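\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\LO}{LO}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{A quasi-Newton conditional gradient method with finitely many linear optimization calls for constrained nonlinear systems with a unique regular solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a system $F(x)=0$ on a compact convex set $C\subset\R^n$ given by a linear optimization oracle, and methods which evaluate $F$ only in $C$. Suppose that the solution in $C$ is unique and regular, that the Jacobian is $L$-Lipschitz, and that the constants involved are known. We show that a derivative-free method converges globally and Q-quadratically while calling the oracle only \emph{finitely many times in its entire run}. This holds for every $C$, even when the solution is on the boundary. If, in addition, a ball of radius $r$ in $C$ and a step contracting towards the solution are known, then, for fixed diameter, conditioning and contraction factor, a residual $\varepsilon$ is reached with $O(n\ln(1+1/(n\delta^2)))$ calls, where $\delta=\max\{\varepsilon,r/L\}$. We prove a matching lower bound, valid also for randomized methods, for all $n\ge3$ and all small $r$ and $\delta$. In contrast, no bound independent of $\varepsilon$ is possible for methods which return convex combinations of the starting point and the oracle's answers.
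\end{abstract}

\section{Introduction}\label{sec:int}

Let $\Omega\subset\R^n$ be open and let $F:\Omega\to\R^n$ be continuously differentiable. Near a zero at which the Jacobian is invertible and Lipschitz continuous, the iteration
\begin{equation}\label{eq:newton}
x_{k+1}=x_k-M_k^{-1}F(x_k)
\end{equation}
converges quadratically when $M_k$ is $F'(x_k)$ or an accurate finite-difference approximation of it; see \cite{OR}.

Our subject is the constrained system
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
where $C\subset\Omega$ is compact and convex and has more than one point. Since $F$ may have no meaning outside $C$, one looks for \emph{feasible} methods, that is, methods which evaluate $F$ and its derivatives only at points of $C$. Feasibility is usually enforced by affine scaling or by projections; see, e.g., \cite{BMM,MMP,MPT}.

Gon\c calves and Melo \cite{GM} proposed to access $C$ through a linear optimization (LO) oracle instead. Their method brings each Newton point back to $C$ by a conditional gradient (CondG) procedure. Inexact versions appeared in \cite{GO1,OF}, and a globalized quasi-Newton version was given by Gon\c calves and Oliveira \cite{GO2}. In the latter paper, the residuals are shown to vanish provided that the corrected steps are eventually inexact Newton steps.

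The fast convergence of such methods refers to outer iterations. For a step $s_k$, the CondG procedure is run with a tolerance of order at most $\|s_k\|^2$, and its worst-case cost is inversely proportional to the tolerance. Thus, the faster the outer iterations converge, the faster their cost may grow. The same difficulty is met in projection-free Newton methods for minimization \cite{CP,LCT,TT}. For an objective gap $\varepsilon$, the method in \cite{LCT} uses $O(\varepsilon^{-1-o(1)})$ calls, and the global bounds in \cite{TT} are $O(\varepsilon^{-1}\ln(1/\varepsilon))$ or $O(\ln^2(1/\varepsilon))$, depending on the variant. A count proportional to $\ln(1/\varepsilon)$ is available for linear systems under Slater's condition \cite{BT} and, with a factor depending on $n$, from cutting-plane techniques \cite{GLS,LSW}. Finitely many calls suffice when $C$ is a polytope (cf.\ \cite{Wolfe}) or, locally, when the solution is interior. For boundary solutions in a general convex set, every bound that we know of tends to infinity with the required accuracy.

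The aim of this article is to show that this growth is unnecessary, and to find the number of calls that is really needed. Let $D$ bound the diameter of $C$, let $L$ be a Lipschitz constant of $F'$, and let $\mu>0$ bound from below the smallest singular value of $F'$ at the solution. These constants and a bound on $\|F'\|$ are assumed to be known. Our results are the following.
\begin{itemize}
\item[a)] If \eqref{eq:p} has exactly one solution, a feasible derivative-free method converges to it from any starting point, Q-quadratically, with finitely many LO calls in total (Theorem~\ref{th:finite}). In this generality, the initial search may be exponentially expensive in $n$.
\item[b)] Suppose also that a step contracting towards the solution by a fixed factor is known, as for strongly monotone $F$ of fixed condition number, and that a ball of radius $r$ in $C$ is known. Then the total number of calls is
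\begin{equation}\label{eq:main}
O\Big(n\ln\Big(1+\frac{\chi^2}{n}\Big)\Big),\qquad \chi:=\max\Big\{1,\frac{8LD^2}{\mu r}\Big\}
\end{equation}
(Theorem~\ref{th:upper}). In particular, it is $O(\chi^2)$, whatever the accuracy and the dimension. If no ball is known, one can be computed by the oracle (Corollary~\ref{cor:noball}).
\item[c)] On a normalized class of such problems, the optimal number of calls for a feasible method, deterministic or randomized, to reach $\|F(x)\|\le\varepsilon$ is
\[
\Theta\Big(n\ln\Big(1+\frac1{n\delta^2}\Big)\Big),\qquad \delta=\max\{\varepsilon,r/L\},
\]
for all $n\geq3$ and all small $r$ and $\delta$ (Theorem~\ref{th:lower}). Hence the cost stops growing once $\varepsilon$ reaches the order of $r/L$.
\end{itemize}

The idea behind a) is elementary. CondG methods know that a point is feasible because it is a convex combination of points supplied by the oracle, and we show that this certificate necessarily has unbounded cost (Corollary~\ref{cor:nec}). However, one more feasible point is available: the unknown solution itself. The convex hull of the solution and an inner ball lies in $C$, and a Newton step locates the solution so precisely that we can place the next iterate in this hull, quadratically closer to the solution. Moving towards an interior point is a classical way of restoring feasibility \cite{BMM,Rob}. Here the length of the move comes from the Newton error, without consulting the constraints.

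For b), we use a center-of-gravity version of the CondG procedure whose cost is amortized over all the projections. For c), we build two systems which a feasible method cannot tell apart until it has solved a hard convex problem through the oracle. That convex problem follows the nested cubes of Nemirovski and Yudin \cite{NY} and the string-guessing argument of Braun, Guzm\'an and Pokutta \cite{BGP}. Earlier lower bounds for LO methods \cite{Jaggi,Lan} assume that the output lies in the convex hull of the points supplied, and \cite{Agg} derives such a property from feasibility in online learning. For \eqref{eq:p}, feasibility does not imply it.

Section~\ref{sec:alg} contains the method and its analysis, and Section~\ref{sec:low} contains the lower bounds.
\\[2mm]
\noindent
{\bf Notation:} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $B(x,r)$ for closed balls, and $B=B(0,1)$. The coordinate vectors are $e_i$, and $(x)_i=\ip{x}{e_i}$. The projection onto a closed convex set $S$ is $\Pi_S$. One \emph{call} to the oracle returns a maximizer $\LO(w)$ of $\ip{w}{\cdot}$ over $C$. The subspace parallel to the affine hull $\aff C$ is $V$, and $d=\dim V$. All constants in $O$, $\Omega$ and $\Theta$ are from now on absolute. Finally, $\Phi_n(t):=n\ln(1+t^2/n)$, so that
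\begin{equation}\label{eq:phi}
(\ln2)\min\{n,t^2\}\le\Phi_n(t)\le t^2,\qquad \Phi_n(\beta t)\le\beta^2\Phi_n(t)\quad\forall\beta\ge1.
\end{equation}

\section{The algorithm and its global convergence}\label{sec:alg}

In this section we state and analyze the finite quasi-Newton conditional gradient (FQN-CondG) method. A number $D\ge\diam C$ is given throughout.

\subsection{FQN-CondG method}

We begin with the hypotheses on the problem. The constants in them are inputs of the method.

\begin{assumption}\label{as:reg}
Problem \eqref{eq:p} has exactly one solution $x_*$, and $\|F'(x_*)v\|\ge\mu\|v\|$ for all $v\in V$, where $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
For some $K,L>0$, we have $\|F'(x)\|\le K$ and $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y\in C$.
\end{assumption}

The third hypothesis is needed only for the explicit bounds.

\begin{assumption}\label{as:con}
There are $\gamma\in(0,1]$ and a map $G:C\to\R^n$, computable from $x$, $F(x)$ and possibly $F'(x)$, such that $\|G(x)-x_*\|\le(1-\gamma)\|x-x_*\|$ for all $x\in C$.
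\end{assumption}

For example, if $F$ is $\mu$-strongly monotone on $C$, expanding the square shows that $G(x)=x-(\mu/K^2)F(x)$ works with $\gamma=\mu^2/(2K^2)$. If a matrix $M$ satisfies $\|I-M^{-1}F'(x)\|\le1-\gamma$ on $C$, then $G(x)=x-M^{-1}F(x)$ works.

An \emph{inner ball} is a pair $(c,r)$, with $r>0$, such that $c+v\in C$ whenever $v\in V$ and $\|v\|\le r$. Necessarily $r\le D/2$. Knowing an inner ball is understood to include knowing $V$. Lemma~\ref{le:ball} below computes both.

\medskip\hrule\medskip
\noindent{\bf FQN-CondG method}
\medskip\hrule
\begin{description}
\item[(S.0)] (Initialization) Take an inner ball $(c,r)$, a point $x_0\in C$ and $\rho_0\in(0,D]$ with $\|x_0-x_*\|\le\rho_0$; the value $\rho_0=D$ is always valid. With $\chi$ as in \eqref{eq:main}, set $\bar\rho=D/\chi$, $P=\{x_0\}$ and $k=0$.
\item[(S.1)] (Tests) If $F(x_k)=0$, {\bf stop}. If $\rho_k\le\bar\rho$, go to {\bf (S.3)}.
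\item[(S.2)] (Step with the oracle) Set $y_k=G(x_k)$, $\rho_{k+1}=(1-\gamma/2)\rho_k$ and
\[
x_{k+1}=\begin{cases}\mbox{CondG}(y_k,x_k,\gamma^2\rho_k^2/4),&\mbox{if }\rho_k>D/\sqrt n,\\[1mm]
\mbox{CenG}(y_k,\gamma^2\rho_k/24),&\mbox{otherwise.}\end{cases}
\]
Go to {\bf (S.4)}.
\item[(S.3)] (Step without the oracle) Set $\sigma_k=\min\{\rho_k,2\|F(x_k)\|/\mu\}$. Choose a linear map $M_k:V\to\R^n$ such that
\begin{equation}\label{eq:M}
\|M_kv-F'(x_k)v\|\le2L\sigma_k\|v\|\quad\forall v\in V,
\end{equation}
and let $s_k$ minimize $\|M_ks+F(x_k)\|$ over $s\in V$. Set
\begin{equation}\label{eq:step}
y_k=x_k+s_k,\qquad \rho_{k+1}=\frac{\sigma_k^2}{2\bar\rho},\qquad x_{k+1}=y_k+\frac{\rho_{k+1}}{D}\,(c-y_k).
\end{equation}
\item[(S.4)] (Update) Increase $k$ by one and return to {\bf (S.1)}.
\end{description}
\hrule\medskip

The procedure $\mbox{CondG}(y,x,\varepsilon)$ is the one used in \cite{GM,GO2}. Starting from $z=x$, it computes $u=\LO(y-z)$ and returns $z$ if $\ip{y-z}{u-z}\le\varepsilon$. Otherwise it replaces $z$ by the point of the segment $[z,u]$ nearest to $y$, and repeats. Its centered version is as follows. The polytope $P$ is kept from one use of this procedure to the next.

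\medskip\hrule\medskip
\noindent{\bf Centered CondG procedure} $z=\mbox{CenG}(y,\varepsilon)$
\medskip\hrule
\begin{description}
\item[P0.] Set $\ell=0$.
\item[P1.] If $\dist(y,P)\le\ell+2\varepsilon$, return $z=\Pi_P(y)$.
\item[P2.] Compute $u=\LO(\bar w)$, where $\bar w$ is the center of gravity of
\[
W=\{w\in B:\ \ip{w}{y-v}\ge\ell+\varepsilon\ \ \forall v\in P\}.
\]
\item[P3.] Replace $P$ by $\conv(P\cup\{u\})$ and $\ell$ by $\max\{\ell,\ip{\bar w}{y-u}\}$. Return to {\bf P1}.
\end{description}
\hrule\medskip

\begin{remark}\label{re:method}
i) Condition \eqref{eq:M} can be met with $d+1$ values of $F$ at feasible points. Let $u_1,\dots,u_d$ be an orthonormal basis of $V$, and put
\[
\hat x=x_k+\frac{\sigma_k}{D}(c-x_k),\qquad h=\frac{\sigma_kr}{D\sqrt d},\qquad M_ku_i=\frac{F(\hat x+hu_i)-F(\hat x)}{h}.
\]
If $x_k\in C$, the points $\hat x$ and $\hat x+hu_i$ are convex combinations of $x_k$ and points of the inner ball. Each $M_ku_i$ is within $Lh/2$ of $F'(\hat x)u_i$, and $\|\hat x-x_k\|\le\sigma_k$. Hence the norm of $M_k-F'(x_k)$ on $V$ is at most $\sqrt d\,Lh/2+L\sigma_k\le2L\sigma_k$.
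ii) Step (S.3) uses neither the oracle nor a membership test. Its feasibility rests on the existence of the solution in $C$ and on the validity of the given constants.
iii) We work in exact arithmetic and do not count the cost of centers of gravity or of projections onto $P$. Both can be avoided by using CondG throughout (S.2). The first part of the proof of Lemma~\ref{le:count} then gives $O(\gamma^{-3}\chi^2)$ calls in total.
\end{remark}

\subsection{Global convergence analysis}

We first show that (S.3) is feasible and quadratically convergent. We then count the calls made in (S.2). Lastly, we remove the need for a known inner ball and for Assumption~\ref{as:con}.

The following lemma is the feasibility certificate which replaces the oracle.

\begin{lemma}\label{le:feas}
Let $(c,r)$ be an inner ball, $x_*\in C$ and $t\in(0,1]$. If $y\in\aff C$ and $\|y-x_*\|\le tr$, then $x=y+t(c-y)$ belongs to $C$, and $\|x-x_*\|\le tD$.
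\end{lemma}
\begin{proof}
The vector $v=(1-t)(y-x_*)/t$ lies in $V$ and has norm at most $r$, so $c+v\in C$. Both claims follow from the identity $x=(1-t)x_*+t(c+v)$.
\end{proof}

\begin{lemma}\label{le:local}
Let Assumptions~\ref{as:reg} and \ref{as:lip} hold. Suppose that $x_k\in C$, $F(x_k)\neq0$ and $\|x_k-x_*\|\le\rho_k\le\bar\rho$. Then (S.3) is well defined, $x_{k+1}\in C$, and
\begin{equation}\label{eq:quad}
\|x_{k+1}-x_*\|\le\rho_{k+1}\le\min\Big\{\frac{\rho_k^2}{2\bar\rho},\ \frac{2K^2}{\mu^2\bar\rho}\|x_k-x_*\|^2\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
The definition of $\bar\rho$ and $r\le D/2$ give
\begin{equation}\label{eq:rhobar}
L\bar\rho\le\frac{\mu r}{8D}\le\frac{\mu}{16}.
\end{equation}
Put $\Delta=\|x_k-x_*\|$. Linearizing $F$ at $x_*$, we get $\|F(x_k)\|\ge\mu\Delta-L\Delta^2/2\ge\mu\Delta/2$. Also $\|F(x_k)\|\le K\Delta$. Hence $\Delta\le\sigma_k\le2K\Delta/\mu$, which together with $\sigma_k\le\rho_k$ proves the second inequality in \eqref{eq:quad}.

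By \eqref{eq:M} and \eqref{eq:rhobar},
\[
\|M_kv\|\ge(\mu-3L\sigma_k)\|v\|\ge\tfrac{13}{16}\mu\|v\|\quad\forall v\in V.
\]
So $s_k=-M_k^\dagger F(x_k)$, where the pseudoinverse $M_k^\dagger$ is a left inverse of $M_k$ of norm at most $16/(13\mu)$. Linearizing now at $x_k$, we obtain
\[
\|y_k-x_*\|=\big\|M_k^\dagger\big(M_k(x_k-x_*)-F(x_k)\big)\big\|\le\frac{16}{13\mu}\Big(2+\frac12\Big)L\sigma_k^2\le\frac{4L\sigma_k^2}{\mu}.
\]
The number $t=\rho_{k+1}/D$ lies in $(0,1/2]$, and \eqref{eq:rhobar} gives $tr\ge4L\sigma_k^2/\mu$. Since $y_k\in\aff C$, Lemma~\ref{le:feas} completes the proof.
\end{proof}

We turn to (S.2). The next result is standard.

\begin{lemma}\label{le:condg}
Let $y\in\R^n$, $x\in C$ and $0<\varepsilon\le D^2$. Then $z=\mbox{\rm CondG}(y,x,\varepsilon)$ is found with $O(D^2/\varepsilon)$ calls, $z\in C$, and $\|z-\Pi_C(y)\|^2\le\varepsilon$.
\end{lemma}
\begin{proof}
For the number of calls, see \cite[Theorem~2]{Jaggi} or \cite{LZ}. For the last claim, add the inequalities $\ip{y-z}{\Pi_C(y)-z}\le\varepsilon$ and $\ip{\Pi_C(y)-y}{\Pi_C(y)-z}\le0$.
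\end{proof}

To analyze the centered procedure, we associate with a polytope $P\subset C$ and $\rho\in(0,D]$ the convex set
\[
U(P,\rho)=\{w\in B:\ \ip{w}{v-x_*}\le\rho\ \ \forall v\in P\}.
\]
It contains $B(0,\rho/D)$, and it shrinks when $P$ grows or $\rho$ decreases. Its volume will be our potential. We use Gr\"unbaum's theorem \cite{Gru}: a convex subset of a convex body which misses the center of gravity has at most the fraction $1-1/e$ of the volume.

\begin{lemma}\label{le:ceng}
Let $\|y-x_*\|\le\rho\le D$ and $0<2\varepsilon\le\rho$. Then $z=\mbox{\rm CenG}(y,\varepsilon)$ is well defined, $z\in C$, and $\|z-\Pi_C(y)\|^2\le6\varepsilon\rho$. If $P^-$ and $P^+$ are the polytopes before and after the procedure, then the number of calls is at most
\begin{equation}\label{eq:amort}
1+3n\ln\frac{4\rho}{\varepsilon}+3\ln\frac{\vol U(P^-,\rho)}{\vol U(P^+,\rho)}.
\end{equation}
\end{lemma}
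\begin{proof}
Since $\ip{\bar w}{y-u}=\min_{v\in C}\ip{\bar w}{y-v}$ and $\|\bar w\|\le1$, we always have $0\le\ell\le\dist(y,C)\le\rho$.

Consider a passage through P2, with the current $P$ and $\ell$. The function $\varphi(w)=\min_{v\in P}\ip{w}{y-v}$ is concave, and its maximum over $B$ is $\dist(y,P)$. As the test in P1 has failed, some $\hat w\in B$ satisfies $\varphi(\hat w)>\ell+2\varepsilon$. We claim that, with $\lambda=\varepsilon/(4\rho)$,
\begin{equation}\label{eq:sandwich}
(1-\lambda)\hat w+\lambda U(P,\rho)\subset W\subset U(P,\rho).
\end{equation}
If $w\in W$ and $v\in P$, then $\ip{w}{v-x_*}\le\ip{w}{y-x_*}\le\rho$, which is the second inclusion. If $w\in U(P,\rho)$, then $\varphi(w)\ge-2\rho$. By concavity and $\ell+2\varepsilon\le2\rho$,
\[
\varphi\big((1-\lambda)\hat w+\lambda w\big)\ge(1-\lambda)(\ell+2\varepsilon)-2\lambda\rho\ge\ell+2\varepsilon-4\lambda\rho=\ell+\varepsilon,
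\]
which is the first inclusion. In particular, $W$ is a convex body.

After P3, the new set $W$ is contained in the old one and misses $\bar w$. Hence, if the procedure makes a $j$-th call, and $P$ is the polytope at that moment, then
\[
\lambda^n\vol U(P,\rho)\le(1-1/e)^{j-1}\vol U(P^-,\rho).
\]
The left-hand side is at least $\lambda^n\vol B(0,\rho/D)$, so the procedure stops. Applying the inequality to the last call and using $-\ln(1-1/e)>1/3$, we get \eqref{eq:amort}. That bound is trivial if no call is made.

Finally, $z\in P\subset C$ and $\|z-y\|\le\dist(y,C)+2\varepsilon$. Therefore,
\[
\|z-\Pi_C(y)\|^2\le\|z-y\|^2-\dist(y,C)^2\le4\varepsilon\rho+4\varepsilon^2\le6\varepsilon\rho.\qedhere
\]
\end{proof}

The last term in \eqref{eq:amort} telescopes along the iterations. To bound the final volume we use, as in \cite{Glu}, \v Sid\'ak's inequality \cite{Sid}: the probability that a centered Gaussian vector lies in finitely many slabs $\{w:|\ip{w}{b_i}|\le\beta_i\}$ is at least the product of the individual probabilities.

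\begin{lemma}\label{le:count}
Let Assumption~\ref{as:con} hold for a point $x_*\in C$, and let (S.2) be applied repeatedly, starting from the data in (S.0). Then $x_k\in C$ and $\|x_k-x_*\|\le\rho_k$ for every $k$. Moreover, for each $\rho\in(0,D]$, the iterations with $\rho_k>\rho$ make $O(\gamma^{-3}\Phi_n(D/\rho))$ calls altogether.
\end{lemma}
\begin{proof}
If the first claim holds for $k$, then $\|y_k-x_*\|\le(1-\gamma)\rho_k$. Lemmas~\ref{le:condg} and \ref{le:ceng} give $x_{k+1}\in C$ and $\|x_{k+1}-\Pi_C(y_k)\|\le\gamma\rho_k/2$. Since $\Pi_C$ is nonexpansive and fixes $x_*$, the claim holds for $k+1$.

The iterations with $\rho_k>\rho$ which use CondG have $\rho_k>\max\{\rho,D/\sqrt n\}$, and each makes $O(D^2/(\gamma\rho_k)^2)$ calls. Summing the geometric series gives $O(\gamma^{-3}\min\{n,D^2/\rho^2\})$ calls, which is within the asserted bound by \eqref{eq:phi}.

There are further iterations to count only if $t:=D/(\rho\sqrt n)>1$. They use CenG, and their number is $J\le1+(2/\gamma)\ln t$. Let $N$ be the number of calls that they make and let $P$ be the polytope after the last of them. Adding the bounds \eqref{eq:amort} and using the monotonicity of $U$, we find
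\begin{equation}\label{eq:N}
N\le J\Big(1+3n\ln\frac{96}{\gamma^2}\Big)+3\ln\frac{\vol B}{\vol U(P,\rho)}.
\end{equation}
The polytope $P$ is the convex hull of $N+1$ points $v_j\in C$. So $U(P,\rho)$ contains the intersection of the $N+1+n$ slabs
\[
|\ip{w}{v_j-x_*}|\le\rho,\qquad |(w)_i|\le1/\sqrt n.
\]
Let $\xi$ be a centered Gaussian vector with covariance $\nu^2I$, where $\nu=\rho/(2D)\le1/(2\sqrt n)$. Each slab has half-width at least $2\nu$, so it contains $\xi$ with probability at least $0.954>e^{-1/20}$. The density of $\xi$ is at most $(2\pi\nu^2)^{-n/2}$. Thus \v Sid\'ak's inequality gives
\[
\vol U(P,\rho)\ge(2\pi\nu^2)^{n/2}e^{-(N+n+1)/20}.
\]
Since $\vol B\le(2\pi e/n)^{n/2}$, it follows that
\[
\ln\frac{\vol B}{\vol U(P,\rho)}\le\frac n2\ln(4et^2)+\frac{N+n+1}{20}.
\]
We substitute this in \eqref{eq:N} and move $3N/20$ to the left. The result is
\[
N=O\big(\gamma^{-1}\ln(2/\gamma)\,n(1+\ln t)\big).
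\]
As $t>1$ and $\Phi_n(D/\rho)=n\ln(1+t^2)$, this is $O(\gamma^{-3}\Phi_n(D/\rho))$.
\end{proof}

We can now state the main quantitative result.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:reg}--\ref{as:con} hold and let an inner ball $(c,r)$ be known. Run the FQN-CondG method from any $x_0\in C$ with $\rho_0=D$, and with $M_k$ as in Remark~\ref{re:method}(i). Then:
\begin{itemize}
\item[i)] all iterates and all evaluation points belong to $C$;
\item[ii)] either the method stops at $x_*$, or there is $k_0\le\lceil(2/\gamma)\ln\chi\rceil$ such that \eqref{eq:quad} holds for all $k\ge k_0$. In the latter case, $x_k\to x_*$ Q-quadratically and
\[
\|x_{k_0+j}-x_*\|\le2\bar\rho\,2^{-2^j}\quad\forall j\ge0;
\]
\item[iii)] the number of LO calls in the entire run is $O(\gamma^{-3}\,n\ln(1+\chi^2/n))$.
\end{itemize}
\end{theorem}
\begin{proof}
Step (S.2) is applied until the first index $k_0$ with $(1-\gamma/2)^{k_0}D\le\bar\rho=D/\chi$, and this index obeys the stated bound. Lemma~\ref{le:count}, with $\rho=\bar\rho$, shows that these iterations are feasible, bounds their calls, and gives $\|x_{k_0}-x_*\|\le\rho_{k_0}\le\bar\rho$. By Lemma~\ref{le:local} and induction, all later iterations use (S.3), are feasible and satisfy \eqref{eq:quad}. They make no calls. The estimate in (ii) follows from $\rho_{k+1}/(2\bar\rho)\le(\rho_k/(2\bar\rho))^2$.
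\end{proof}

Inner balls are explicit for boxes, simplices, norm balls and the spectrahedron. In general, one can be found by combining two known devices: the computation of the affine hull in \cite{ELP} and the simplex exchanges in \cite{Len}. We test only the lowest height of the simplex, so that each exchange costs two calls. Let $r_C$ denote the largest radius of an inner ball; it need not be known.

\begin{lemma}\label{le:ball}
Given $x_0\in C$, the subspace $V$ and an inner ball with $r\ge r_C/(2d+2)$ can be computed with at most $2n+2+2d\log_2(D/r_C)$ calls.
\end{lemma}
\begin{proof}
For every unit vector $w\in V$, the width of $C$ in the direction $w$ is at least $2r_C$. Hence:
\begin{quote}
$(*)$ for every $\beta\in\R$, a maximizer or a minimizer $v$ of $\ip{w}{\cdot}$ over $C$ satisfies $|\ip{w}{v}-\beta|\ge r_C$.
\end{quote}

Start with the single vertex $x_0$ and with $V_0=V_1=\{0\}$, and repeat the following $n$ times. Choose a unit vector $w$ orthogonal to $V_0+V_1$, and let $v$ be the one of $\LO(w)$ and $\LO(-w)$ with the larger value of $|\ip{w}{v-x_0}|$. If this value is zero, enlarge $V_0$ by $w$. Otherwise take $v$ as a new vertex and enlarge $V_1$ by $v-x_0$.

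We always have $V_0\subset V^\perp$ and $V_1\subset V$, and the sum of their dimensions increases in each round. Thus in the end $V_1=V$, and the vertices span a $d$-simplex $S\subset C$. Applying $(*)$ to the normalized projection of $w$ onto $V$, we see that each new vertex is at distance at least $r_C$ from the affine hull of the previous ones. Therefore $d!\vol_dS\ge r_C^d$.

Next, let $h$ be the lowest height of $S$, and let $w\in V$ be a unit normal to the corresponding facet. Compute $\LO(w)$ and $\LO(-w)$. If one of them is at distance more than $2h$ from the affine hull of that facet, exchange it for the vertex opposite to the facet and repeat. Each exchange at least doubles the volume, and $d!\vol_dS\le D^d$. So there are at most $d\log_2(D/r_C)$ exchanges. When no exchange is made, $(*)$ gives $2h\ge r_C$. The barycenter $c$ of $S$ is at distance at least $h/(d+1)$ from the affine hull of each facet, so $(c,h/(d+1))$ is an inner ball.
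\end{proof}

\begin{corollary}\label{cor:noball}
Under Assumptions~\ref{as:reg}--\ref{as:con}, if the inner ball is computed by Lemma~\ref{le:ball}, then items (i) and (ii) of Theorem~\ref{th:upper} hold, and the total number of calls is
\[
O\Big(\gamma^{-3}\,n\ln\Big[\frac{nD}{r_C}\Big(1+\frac{LD}{\mu}\Big)\Big]\Big).
\]
\end{corollary}
\begin{proof}
We have $\chi\le\max\{1,16(n+1)LD^2/(\mu r_C)\}$ and $D/r_C\ge2$. Add the counts in Lemma~\ref{le:ball} and Theorem~\ref{th:upper}(iii).
\end{proof}

Without Assumption~\ref{as:con}, step (S.2) can be replaced by a search. Its cost is in general exponential in $n$, but it is finite.

\begin{lemma}\label{le:net}
Suppose that $x_*$ is the only solution of \eqref{eq:p} and that $\|F'\|\le K$ on $C$. For every $\rho>0$, finitely many calls and finitely many values of $F$ in $C$ suffice to compute $x\in C$ with $\|x-x_*\|\le\rho$.
\end{lemma}
\begin{proof}
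For $\eta=D,D/2,D/4,\dots$, do the following. Call the oracle on a finite $(\eta/D)$-net of the unit sphere, and let $S$ be the convex hull of the answers. Evaluate $F$ on a finite $\eta$-net contained in $S$, and let $X$ consist of the points of this net where $\|F\|\le2K\eta$. If $\diam X+2\eta\le\rho$, return any point of $X$.

Given a unit vector $w$, take $w'$ in the net of the sphere with $\|w-w'\|\le\eta/D$, and put $v=\LO(w')$. Then $\ip{w}{x_*-v}\le\ip{w-w'}{x_*-v}\le\eta$. Hence $\dist(x_*,S)\le\eta$, and $X$ contains a point within $2\eta$ of $x_*$. This shows that the returned point is correct. By compactness and uniqueness, the diameter of $\{x\in C:\|F(x)\|\le2K\eta\}$ tends to zero with $\eta$, so the search stops.
\end{proof}

\begin{theorem}\label{th:finite}
Let Assumptions~\ref{as:reg} and \ref{as:lip} hold. There is a method which, given $D$, $\mu$, $K$, $L$ and any point of $C$, uses only values of $F$ at points of $C$, makes finitely many LO calls, and either stops at $x_*$ or generates a sequence in $C$ converging Q-quadratically to $x_*$.
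\end{theorem}
\begin{proof}
Compute an inner ball by Lemma~\ref{le:ball}, and then a point $x_0\in C$ with $\|x_0-x_*\|\le\bar\rho$ by Lemma~\ref{le:net}. Run the FQN-CondG method with $\rho_0=\bar\rho$ and with $M_k$ as in Remark~\ref{re:method}(i). By Lemma~\ref{le:local}, step (S.2) is never used and the stated conclusions hold.
\end{proof}

Finiteness extends to singular solutions of finite order, if higher derivatives are available.

\begin{corollary}\label{cor:sing}
Suppose that $x_*$ is the only solution of \eqref{eq:p} and that $\|F'\|\le K$ on $C$. Suppose also that, on a ball $B(x_*,R)\subset\Omega$, the derivative of $F$ of order $p\ge1$ is $L_p$-Lipschitz and $\|F(x)\|\ge\mu_p\|x-x_*\|^p$. If $p$ and the positive constants $K,R,L_p,\mu_p$ are known, then a feasible method using derivatives up to order $p$ converges to $x_*$ with R-order at least $1+1/p$ and makes finitely many LO calls.
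\end{corollary}
\begin{proof}
Compute an inner ball $(c,r)$ and put $A=(L_p/\mu_p)^{1/p}$. Use Lemma~\ref{le:net} to find $x_0\in C$ within
$\rho_0=\min\{D,R/2,(r/(2AD))^p\}$ of $x_*$.

Given $x_k\in C$ with $\|x_k-x_*\|\le\rho_k\le\rho_0$, let $y_k$ minimize over $B(x_k,\rho_k)\cap\aff C$ the norm of the Taylor polynomial of $F$ of degree $p$ at $x_k$. This set contains $x_*$, and the Taylor error on it is at most $L_p\rho_k^{p+1}/2$. Hence $\|F(y_k)\|\le L_p\rho_k^{p+1}$, and so $\|y_k-x_*\|\le A\rho_k^{1+1/p}$. Put $t=A\rho_k^{1+1/p}/r$ and $\rho_{k+1}=tD$; then $\rho_{k+1}\le\rho_k/2$ and $t\le1/2$. By Lemma~\ref{le:feas}, the point $x_{k+1}=y_k+t(c-y_k)$ lies in $C$ and within $\rho_{k+1}=(AD/r)\rho_k^{1+1/p}$ of $x_*$.
\end{proof}

By the \L ojasiewicz inequality, such constants exist whenever $F$ is real analytic and $x_*$ is an isolated zero of $F$ in $\Omega$.

\section{Lower complexity bounds}\label{sec:low}

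This section shows that the dependence on $n$ and $\chi$ in Theorem~\ref{th:upper} is optimal. We make no such claim about the dependence on $\gamma$.

Let $n\ge3$, $r\in(0,1/32]$, $L\in(0,\infty]$ and $c=-e_{n-1}$. An instance of the class $\mathcal P(n,r,L)$ consists of:
\begin{itemize}
\item a compact convex set $C\supset B(c,r)$ with $\diam C\le3$, together with an LO oracle for it;
\item a continuously differentiable $F:\R^n\to\R^n$ with a zero in $C$, such that $\|F'(x)-I\|\le1/2$ for all $x$ and $F'$ is $L$-Lipschitz. The last condition is void if $L=\infty$.
\end{itemize}
A method knows $n$, $r$, $L$ and the tolerance $\varepsilon>0$. It may be randomized and may evaluate $F$ and $F'$ any number of times. Its only other access to the instance is the LO oracle; in particular, there is no membership test. A run \emph{succeeds} if all evaluation points lie in $C$ and the method outputs $x\in C$ with $\|F(x)\|\le\varepsilon$. Let $N(n,r,L,\varepsilon)$ be the least $N$ such that some method limited to $N$ calls succeeds with probability at least $3/4$ on every instance.

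\begin{theorem}\label{th:lower}
There is an absolute constant $\delta_0>0$ such that, whenever $n\ge3$, $r\in(0,1/32]$ and $\delta:=\max\{\varepsilon,r/L\}\le\delta_0$,
\[
N(n,r,L,\varepsilon)=\Theta\Big(n\ln\Big(1+\frac{1}{n\delta^2}\Big)\Big).
\]
The upper bound is attained by a deterministic derivative-free method.
\end{theorem}

\subsection{The hard instances}

Put $\rho=64\delta$ and $\zeta=8r\rho$. Let $m\in\{1,\dots,n-2\}$ and $T\ge1$ be integers, to be chosen later, such that
\begin{equation}\label{eq:mT}
16^{-T}/\sqrt m\ge6\rho.
\end{equation}
Given sign vectors $s^1,\dots,s^T\in\{-1,1\}^m$, define
\[
R_l=4^{-l}/\sqrt m,\qquad a^0=0\in\R^m,\qquad a^l=a^{l-1}+2R_ls^l.
\]
Summing a geometric series, we get
\begin{equation}\label{eq:nest}
\|a^j-a^l\|_\infty\le R_l-R_j,\qquad 0\le l\le j\le T.
\end{equation}
The \emph{atoms of level} $l$, for $0\le l\le T$, are the $2m$ points
\[
4^{-l}\Big(\beta e_i-\big(R_l+\beta(a^l)_i\big)e_{n-1}\Big),\qquad 1\le i\le m,\quad\beta\in\{-1,1\}.
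\]
By \eqref{eq:nest}, they have norm at most $\sqrt2$. For $w\in\R^n$, write $u=((w)_1,\dots,(w)_m)$ and $\tau=(w)_{n-1}$. The maximum of $\ip{w}{\cdot}$ over the atoms of level $l$ is
\begin{equation}\label{eq:level}
\varphi_l(w)=4^{-l}\big(\|u-\tau a^l\|_\infty-\tau R_l\big).
\end{equation}
Let $Q$ be the convex hull of $B(c,r)$ and of all points $v+\zeta e_n$ and $v-\zeta e_n$, where $v$ is an atom. With $\psi(x)=\max\{0,1-\|x\|^2\}^2$, define
\[
C_\pm=\conv\big(Q\cup\{\pm\zeta e_n\}\big),\qquad F_\pm(x)=x\mp\zeta\,\psi\Big(\frac{x\mp\zeta e_n}{\rho}\Big)e_n.
\]

The next lemma says that the two maps differ only where no point is feasible for both sets.

\begin{lemma}\label{le:geom}
The pairs $(C_+,F_+)$ and $(C_-,F_-)$ satisfy the conditions of $\mathcal P(n,r,L)$, and $F_\pm(x)=x$ whenever $\|x\|>2\rho$. Moreover,
\begin{equation}\label{eq:far}
\|x\|\ge\|x-(x)_ne_n\|>2\rho\qquad\forall x\in C_+\cap C_-.
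\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:mT}, $\rho\le1/6$, and $\zeta\le\rho/4$. So $C_\pm\subset B(0,3/2)$, and $F_\pm(x)=x$ for $\|x\|>2\rho$. Clearly $F_\pm(\pm\zeta e_n)=0$. The gradient of $\psi$ has norm at most $2$ and is $8$-Lipschitz. Therefore $\|F_\pm'-I\|\le2\zeta/\rho=16r\le1/2$, and $F_\pm'$ has Lipschitz constant at most $8\zeta/\rho^2=r/\delta\le L$.

Let $w_*=\sum_{i\le m}(a^T)_ie_i+e_{n-1}$, so that $\|w_*\|\le\sqrt2$. By \eqref{eq:mT}--\eqref{eq:level}, every atom $v$ satisfies $\ip{w_*}{v}\le-4^{-T}R_T\le-6\rho$. Put $w_\pm=w_*\mp(3/(8r))e_n$. Then $\ip{w_\pm}{\pm\zeta e_n}=-3\rho$. At the points $v+\zeta e_n$ and $v-\zeta e_n$, the value of $\ip{w_\pm}{\cdot}$ is at most $-6\rho+3\rho$. On $B(c,r)$ it is at most $-1+\sqrt2\,r+3/8<-1/2\le-3\rho$. Thus $\ip{w_\pm}{x}\le-3\rho$ on $C_\pm$.

Averaging the two inequalities gives $\ip{w_*}{x}\le-3\rho$ on $C_+\cap C_-$. Since $(w_*)_n=0$ and $3/\sqrt2>2$, this implies \eqref{eq:far}.
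\end{proof}

We now describe how a linear function is maximized over the atoms while reading few signs. Set $\sgn0=1$. Given $w$, the \emph{scan} reads no sign if $\tau\le0$. If $\tau>0$, it rescales $w$ so that $\tau=1$ and goes through the levels $l=1,\dots,T$. At level $l$ it reads the signs $(s^l)_i$ in order of decreasing $|(u-a^{l-1})_i|$, with ties broken by index. A sign is a \emph{miss} if it differs from $\sgn(u-a^{l-1})_i$, and the scan stops at the first miss.

An atom is \emph{visible} if it has level $0$, or if it has level $l$ and index $i$ and this scan has read $(s^l)_i$. Let $v(w)$ be the first maximizer of $\ip{w}{\cdot}$ among the visible atoms, in a fixed ordering of the labels $(l,i,\beta)$. It is determined by $w$ and by the signs read.

\begin{lemma}\label{le:scan}
The point $v(w)$ maximizes $\ip{w}{\cdot}$ over all atoms. If the scan leaves some sign unread, then $\ip{w}{v(w)}\ge0$.
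\end{lemma}
\begin{proof}
If $\tau\le0$, then \eqref{eq:nest} and \eqref{eq:level} give $\varphi_l(w)\le\|u\|_\infty+|\tau|R_0=\varphi_0(w)$ for all $l$, and $\varphi_0(w)\ge0$.

Let $\tau=1$. If there is no miss, all signs are read and all atoms are visible. Suppose that the scan stops at $(s^l)_i$. All atoms of lower level are visible. For each index $i'$ not read at level $l$,
\[
|(u-a^l)_i|=|(u-a^{l-1})_i|+2R_l\ge|(u-a^{l-1})_{i'}|+2R_l\ge|(u-a^l)_{i'}|.
\]
Hence $\varphi_l(w)$ is attained at a visible atom, and $\eta:=\|u-a^l\|_\infty\ge2R_l$. Thus $\varphi_l(w)\ge4^{-l}\eta/2>0$. For $j>l$, \eqref{eq:nest} yields
\[
\varphi_j(w)\le4^{-j}(\eta+R_l)\le\tfrac38\,4^{-l}\eta<\varphi_l(w).\qedhere
\]
\end{proof}

The oracle for $C_\pm$ returns the first maximizer of $\ip{w}{\cdot}$ in the list
\begin{equation}\label{eq:list}
v(w)+\zeta\sgn((w)_n)\,e_n,\qquad c+rw/\|w\|,\qquad\pm\zeta e_n,
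\end{equation}
where $w/\|w\|$ is read as $0$ if $w=0$. By Lemma~\ref{le:scan}, this is an exact LO oracle. If the scan leaves some sign unread, the first entry has value at least $\zeta|(w)_n|$. The third entry is then not returned, and the oracles for $C_+$ and $C_-$ give the same answer.

\subsection{Proof of the lower bound and consequences}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We start with the upper bound. Every instance satisfies Assumptions~\ref{as:reg} and \ref{as:con} with $D=3$, $\mu=\gamma=1/2$ and $G(x)=x-F(x)$, and $\|F'\|\le3/2$. If $\delta=\varepsilon$, apply (S.2) from $x_0=c$, $\rho_0=3$, until $\rho_k\le2\varepsilon/3$, and use Lemma~\ref{le:count}. Otherwise $\delta=r/L$ with $L$ finite, and Theorem~\ref{th:upper} applies with $\chi=144/\delta$. By \eqref{eq:phi}, the number of calls is $O(\Phi_n(1/\delta))$ in both cases.

For the lower bound, we first show that
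\begin{equation}\label{eq:claim}
N(n,r,L,\varepsilon)>mT/4\quad\mbox{whenever \eqref{eq:mT} holds and }mT\ge6.
\end{equation}
Take a method limited to $mT/4$ calls and fix its random choices. Draw the $mT$ signs and the index $\pm$ independently and uniformly. In the \emph{reference run}, evaluations are answered for the identity map, and LO calls are answered using only the first two entries of \eqref{eq:list}. This run does not depend on $\pm$. Let $E$ be the event that some sign is never read in it.

When a sign is read for the first time, it is independent of everything that has happened so far. So it is a miss with conditional probability $1/2$. Each call contains at most one miss. Hence $E$ can fail only if a sequence of $mT$ fair coin tosses contains at most $mT/4$ misses. By Hoeffding's inequality,
\begin{equation}\label{eq:E}
1-\Pr(E)\le e^{-mT/8}<1/2.
\end{equation}

Suppose that $E$ holds. Then all LO answers in the reference run are those of the oracles for both $C_+$ and $C_-$. There are two cases.
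\begin{itemize}
\item No evaluation point or output of the reference run lies in $B(0,2\rho)$. By Lemma~\ref{le:geom}, the runs on both instances coincide with the reference run. Any output has residual greater than $2\rho>\varepsilon$, so both runs fail.
\item There is a first such point $x\in B(0,2\rho)$. The runs on both instances coincide with the reference run until $x$ is produced. By \eqref{eq:far}, $x\notin C_+\cap C_-$, so at least one of them fails.
\end{itemize}
The probability of success is therefore at most $\Pr(E)/2+1-\Pr(E)\le(1+e^{-mT/8})/2<3/4$. Averaging over the random choices of the method, we find an instance on which it succeeds with probability less than $3/4$. This proves \eqref{eq:claim}.

It remains to choose $m$ and $T$. With $X=(384\delta)^{-2}$, condition \eqref{eq:mT} reads $m\,256^T\le X$. For small $\delta_0$, take
\[
m=\min\{n-2,\lfloor X/256\rfloor\}\ge1,\qquad T=\lfloor\log_{256}(X/m)\rfloor\ge1.
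\]
Since $m\,256^{T+1}>X$, we have $mT\ge6$ if $\delta_0$ is small enough. If $m=\lfloor X/256\rfloor$, then $mT\ge X/512=\Omega(\Phi_n(1/\delta))$ by \eqref{eq:phi}. Otherwise $m=n-2\ge n/3$. In this case, $X/m\ge256$ gives
\[
1+\frac1{n\delta^2}\le1+384^2\,\frac Xm\le\Big(\frac Xm\Big)^4,\qquad T\ge\frac12\log_{256}\frac Xm,
\]
and again $mT=\Omega(\Phi_n(1/\delta))$.
\end{proof}

The case $L=\infty$ shows that a bound independent of $\varepsilon$ requires prior information on the smoothness of $F$, although every hard instance has a Lipschitz Jacobian. Our last result shows that two other features of Section~\ref{sec:alg} are also needed. The method must leave the convex hull of the oracle's answers, and uniqueness of the solution in $C$ is not enough without a condition such as regularity.

\begin{corollary}\label{cor:nec}
Let $n\ge3$ and $\varepsilon\le\delta_0$. Consider compact convex sets $C\supset B(c,1/32)$ of diameter at most $3$ in which $F$ has exactly one zero. In each of the following cases, success with probability $3/4$ on all such sets requires $\Omega(n\ln(1+1/(n\varepsilon^2)))$ calls:
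\begin{itemize}
\item[i)] $F(x)=x$, and the output must be a convex combination of $c$ and the oracle's answers;
\item[ii)] $F(x)=x-(x)_ne_n$, and the method is arbitrary.
\end{itemize}
\end{corollary}
\begin{proof}
Use the construction above with $r=1/32$, $L=\infty$, $\delta=\varepsilon$ and the same $m$ and $T$. Take a method limited to $mT/4$ calls, and define the reference run using the given $F$. The estimate \eqref{eq:E} is unchanged.

i) Take $C=\conv(Q\cup\{0\})$, with $0$ as the third entry in \eqref{eq:list}. On $E$, all answers lie in $Q\subset C_+\cap C_-$, and so does the output. By \eqref{eq:far}, the run fails.

ii) Take $C=C_\pm$. Since $\ip{w_*}{\cdot}$ is negative on $Q$ and vanishes on the line $\R e_n$, the only solution is $\pm\zeta e_n$. On $E$, the two runs are identical. By \eqref{eq:far}, an output feasible for both has residual greater than $\varepsilon$. Hence at most one of the two runs succeeds, and we conclude as before.
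\end{proof}

Item (i) applies to the Newton-CondG methods of \cite{GM,GO1}, and to any variant of their inner procedure which returns convex combinations of the oracle's answers. On the same problems, the FQN-CondG method makes a number of calls bounded by an absolute constant, by Theorem~\ref{th:upper} with $L=1$.

\end{document}
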